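# Functional kernel regression with nonstationary regimes: an exact bandwidth condition for strong consistency under moment bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study almost sure convergence, at a fixed point, of the functional Nadaraya-Watson estimator when the regressors are driven by a nonstationary regime process. The noise is stationary, independent of the regressors, and has $p\ge1$ moments. The kernel is nonincreasing, and its weights satisfy a Rosenthal-type bound of order $q\ge2$. Let $\psi_n$ bound the small ball probabilities. We give a condition on $(\psi_n)$ under which the estimation error is asymptotically a weighted mean of the noise, on the event that the expected kernel mass is of order $n\psi_n$. For centered noise with a trivial remote past or a spectral density, this mean tends to zero whatever the regime process. Two counterexamples show that our condition is also necessary for consistency over this class of models. For $q=4$ and $p=3$, it lowers the requirement $n\psi_n\ge n^{1/2+\delta}$ of Belzarena and Aspirot to $n\psi_n\ge(\log n)^{1/2+\delta}$, and $\delta=0$ is not enough.

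*Key words:* Nadaraya-Watson, functional data, nonstationarity, strong consistency, ergodic noise

## 1. Introduction

Predicting the delay of a video flow from light probe traffic is a regression problem. The regressor can be a curve, such as the empirical distribution of interarrival times, and its law changes whenever the network enters a new traffic regime. Belzarena and Aspirot [1] describe this situation by

$$Y_i=\Phi(X_i)+\varepsilon_i,\qquad X_i=\varphi(\xi_i,Z_i),$$

where $\xi$ is weakly dependent and the regime process $Z$ may be nonstationary. Their Theorem 8 concerns almost sure convergence of the Nadaraya-Watson estimator. It assumes finitely many regimes, differentiable small ball probabilities, and a fourth moment bound involving both regressors and noise. Its proof needs about $n^{1/2+\delta}$ of the first $n$ observations to fall in the kernel window.

Small balls in function spaces have very low probability, so this requirement is costly. We determine how far it can be lowered. For nonincreasing kernels and stationary noise independent of the regressors, this work makes three contributions.

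The first is a sufficient condition on the bandwidth, for every order $q\ge2$ of the moment bound and every order $p\ge1$ of integrability of the noise. When $q=4$ and $p=3$, windows of expected size $(\log n)^{1/2+\delta}$ suffice. This is below the level $\log n$ required by the results for dependent functional data that we know of. The regimes may range over any set, provided that the expected kernel mass keeps the order of its upper bound.

The second is that the noise needs no mixing rate. The estimation error reduces to a weighted mean of the noise, which is controlled by the ergodic theorem. Long memory is allowed, and a first moment suffices when the window probability decays like $n^{-b}$ with $0<b<1$.

The third is a converse. For every bandwidth sequence that violates our condition, we construct a model in the class for which the estimator fails almost surely.

Section 2 sets out the model and hypotheses. Section 3 states the results, and section 4 compares them with the theorem of [1]. Section 5 reviews other work and section 6 concludes. All proofs are in Appendix A.

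## 2. Problem formulation and proposed solution

Let $\mathcal D$ be a seminormed space and fix $x\in\mathcal D$. The estimator is

$$\widehat\Phi_n(x)=\frac{\sum_{i=1}^nW_{ni}Y_i}{\sum_{i=1}^nW_{ni}},\qquad W_{ni}=K\left(\frac{\|x-X_i\|}{h_n}\right).$$

Put $w_{ni}=E(W_{ni}\mid Z)$, and fix real numbers $p\ge1$ and $q\ge2$. The letter $C$ denotes constants that may change from line to line.

**H 1.** The processes $\xi$, $Z$ and $\varepsilon$ are independent. The first two take values in arbitrary measurable spaces.

**H 2.** $\Phi$ is continuous at $x$ and $h_n\to0$. The kernel $K:[0,\infty)\to[0,1]$ is nonincreasing, vanishes on $(1,\infty)$, and has positive integral.

**H 3.** There are numbers $\psi_n\in(0,1]$ such that $P(\|X_i-x\|\le h_n\mid Z)\le\psi_n$ almost surely for all $i\le2n$.

**H 4.** For all $n$ and all $B\subset\{1,\dots,2n\}$, almost surely,

$$E\Big(\Big|\sum_{i\in B}(W_{ni}-w_{ni})\Big|^q\ \Big|\ Z\Big)\le C\big((|B|\psi_n)^{q/2}+|B|\psi_n\big).$$

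**H 5.** The sequence $\varepsilon$ is strictly stationary and $E|\varepsilon_1|^p<\infty$.

We measure a bandwidth sequence by how long $n\psi_n$ stays at each order of magnitude. For $j\ge1$ and $s\in\mathbb Z$, define the *cell*

$$c(j,s)=\{n:\ 2^{j-1}<n\le2^j,\quad 2^s\le n\psi_n<2^{s+1}\}.$$

Let $\nu(s)$ be the number of $j$ for which $c(j,s)$ is nonempty. The bandwidth condition has two parts.

**H 6.** $\displaystyle\sum_{s\in\mathbb Z}\nu(s)\,2^{-qs/2}<\infty$.

**H 7.** $\displaystyle\sup_{s\ge0}\ \nu(s)\,2^{-(p-1)s}<\infty$.

Finally, put

$$\Omega_x=\Big\{\liminf_{n\to\infty}\frac1{n\psi_n}\sum_{i=1}^nw_{ni}>0\Big\},\qquad \bar\varepsilon_n=\frac{\sum_{i=1}^nw_{ni}\varepsilon_i}{\sum_{i=1}^nw_{ni}}.$$

**Remark 1.** *The event $\Omega_x$ depends only on $Z$. It occurs, for example, if the regimes whose mean kernel weight is at least a fixed multiple of $\psi_n$ have positive lower frequency. No frequency has to converge, and $\xi$ need not be stationary.*

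**Remark 2.** *The bandwidths need not be monotone. If $n\psi_n\ge C^{-1}(\log n)^b$ with $b>0$, then $\nu(s)\le C2^{s/b}$. Hence H 6 holds when $b>2/q$, and H 7 holds when $b(p-1)\ge1$. If $\psi_n$ is of exact order $n^{-b}$ with $0<b<1$, both hold with $p=1$ and $q=2$.*

## 3. Consistency in the nonstationary case

### 3.1. Sufficiency of the bandwidth condition

The main step replaces the kernel weights by their conditional means.

**Lemma 1.** *Assume H 1–H 4, H 6 and H 7. Let $\eta$ be a strictly stationary real sequence, independent of $(\xi,Z)$, with $E|\eta_1|^p<\infty$. Then*

$$\frac1{n\psi_n}\sum_{i=1}^n(W_{ni}-w_{ni})\eta_i\longrightarrow0\quad\text{almost surely.}$$

**Theorem 1.** *Assume H 1–H 7.*

*(i) Almost surely on $\Omega_x$, the estimator is defined for all large $n$ and*

$$\widehat\Phi_n(x)-\Phi(x)-\bar\varepsilon_n\longrightarrow0 .$$

*(ii) Suppose also that $E\varepsilon_1=0$ and that one of the following holds.*

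- *(a) The $\xi_i$ are identically distributed, $Z_i$ takes values in a finite set, and $n^{-1}\sum_{i\le n}1_{\{Z_i=z\}}\varepsilon_i\to0$ almost surely for each $z$ in that set.*
- *(b) The two-sided extension of $\varepsilon$ has a trivial remote past $\bigcap_k\sigma(\varepsilon_i:i\le -k)$.*
- *(c) $\varepsilon$ has finite variance and a spectral density.*
- *(d) $\|\sum_{i\in B}\varepsilon_i\|_q\le Cn(n\psi_n)^{-1/2}$ for all large $n$ and all $B\subset\{1,\dots,n\}$.*

*Then $\widehat\Phi_n(x)\to\Phi(x)$ almost surely on $\Omega_x$.*

**Remark 3.** *With one regime and identically distributed $\xi_i$, case (a) covers every centered ergodic noise. Case (b) covers strongly mixing noise at any rate, and every causal stationary function of an i.i.d. sequence. Case (c) allows unbounded spectral densities.*

*With several regimes, ergodicity alone is not enough. Let two regimes alternate, with only the even one approaching $x$, and let $\varepsilon_i=(-1)^i\zeta$ for a random sign $\zeta$. Then $\bar\varepsilon_n=\zeta$ for large $n$.*

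### 3.2. Necessity of the bandwidth condition

**Theorem 2.** *Let $K$ be as in H 2, and let $\psi_n\in(0,1]$ tend to zero. Take $\mathcal D=\mathbb R$, $x=0$, $\Phi=0$, $h_n=\psi_n$ and a single regime with $X_i=\xi_i$.*

*(i) If H 6 fails, there is a stationary ergodic sequence $\xi$, with uniform marginals on $[0,1]$ and satisfying H 4, such that almost surely $\sum_{i\le n}W_{ni}=0$ for infinitely many $n$.*

*(ii) If H 6 holds and H 7 fails, let the $\xi_i$ be independent and uniform on $[0,1]$. There is an i.i.d. symmetric noise with $E|\varepsilon_1|^p<\infty$ such that $\limsup_n|\widehat\Phi_n(0)|=\infty$ almost surely.*

*In both cases H 1–H 5 hold (in (i), with any i.i.d. centered noise in $L^p$), and $\Omega_x$ is the whole space.*

Thus H 6 and H 7 together are necessary and sufficient for strong consistency on $\Omega_x$ over all models that satisfy H 1–H 5 with i.i.d. centered noise. They remain sufficient for all the noises in Theorem 1(ii). For regular bandwidths they take a simple form.

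**Corollary 1.** *Suppose that $\psi_n$ decreases to zero and $n\psi_n$ increases to infinity. Then H 6 and H 7 together are equivalent to the condition in the following table.*

| Moment of the noise | Condition |
|---|---|
| $p=1$ | for some integer $A$, $An\,\psi_{An}\ge2n\psi_n$ for all large $n$ |
| $1<p<1+q/2$ | $\liminf_n\ n\psi_n/(\log n)^{1/(p-1)}>0$ |
| $p\ge1+q/2$ | $\sum_n n^{-1}(n\psi_n)^{-q/2}<\infty$ |

### 3.3. Verification of the moment bound

**Proposition 1.** *Under H 1–H 3, hypothesis H 4 holds in each of these cases.*

*(i) The $\xi_i$ are independent, or $q=2$ and they are pairwise independent.*

*(ii) $q$ is an even integer, and $\xi$ has strong mixing coefficients $\alpha(r)=O(r^{-\beta})$. For some $\gamma\in(0,1]$ we have $\beta\ge(q-1)(1+1/\gamma)$ and*

$$P(\|X_i-x\|\le h_n,\ \|X_l-x\|\le h_n\mid Z)\le C\psi_n^{1+\gamma},\qquad i\ne l.$$

Take the usual value $\gamma=1$, and noise as in Theorem 1(ii). If $\beta\ge2$, then $n\psi_n\ge(\log n)^{1+\delta}$ and a finite noise variance give strong consistency on $\Omega_x$. If $\beta\ge6$, then $n\psi_n\ge(\log n)^{1/2+\delta}$ and a third moment do so.

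## 4. Comparison with the theorem of Belzarena and Aspirot

We read the noise in [1] as a stationary sequence independent of $(\xi,Z)$, and write $\psi=\psi(h_n)$ for the normalization used there. Three points of that statement need adjustment before it can be compared with ours.

First, the limits of $n\psi$ and $n^{\beta/2}\psi$ in [1, H 7 and H 10] are printed as zero. The proof uses $\psi\ge n^{-\beta/2}$ with $\beta<1$, that is, $n\psi\ge n^{1/2+\delta}$.

Second, [1, H 9] bounds the fourth moment of a centered sum over $B$ by $C(|B|\psi)^2$. This cannot hold for singletons as $\psi\to0$. Indeed, a weight with mean of order $\psi$ that is nonzero with probability $O(\psi)$ has fourth central moment at least of order $\psi$, by Hölder's inequality. Adding the term $C|B|\psi$ removes the difficulty.

Third, [1, H 4] controls only the expected frequencies of the regimes. It allows $Z_i=Z_1$ for all $i$, with one regime having small ball probability $\exp(-1/h)$. For a polynomial bandwidth, the window is then eventually empty in that regime. A pathwise condition such as $\Omega_x$ is therefore needed.

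The adjusted hypotheses imply ours for nonincreasing kernels, with $p=q=4$ and $\psi_n$ a constant multiple of $\psi$. To get H 4, split $B$ by regime and between the two halves of $\{1,\dots,2n\}$, and use the stationarity of $\xi$. To get case (d), take the conditional expectation given $\varepsilon$ in the part of [1, H 9] that contains the noise, for a regime with mean weight of order $\psi$.

The proof in [1] requires $\sum_n(n\psi_n)^{-2}<\infty$. For regular bandwidths, Corollary 1 replaces this by

$$\sum_n\frac1n\,(n\psi_n)^{-2}<\infty .$$

Theorem 2(i), with zero noise, shows that the adjusted hypotheses permit nothing weaker.

**Remark 4.** *Monotonicity of $K$ is used in Theorem 1 only to treat all integers of a cell at once. For a measurable kernel with $0\le K\le1_{[0,1]}$, let each integer be its own cell and let $\nu(s)$ count these cells. The proofs of Lemma 1 and of Theorem 1(i), (ii)(a) and (ii)(d) then apply with the single test pair $(n,n)$. For $p=q=4$, this recovers the condition $\sum_n(n\psi_n)^{-2}<\infty$ for all such kernels.*

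## 5. Related work

The mixture model comes from Perera [2]. Aspirot, Bertin and Perera [3] prove asymptotic normality of the estimator in it.

Ferraty and Vieu [4] obtain almost complete convergence for independent and for strongly mixing functional data. Laib and Louani [5] treat stationary ergodic data with martingale difference errors. These results require at least $n\psi_n/\log n\to\infty$. Matsuoka and Torrent [6] study the local linear estimator for heterogeneous mixing data, assuming a mixing exponent above $3$, moments of all orders, and $n\psi_n^2/\log n\to\infty$. These works give convergence rates and allow the law of the noise to depend on the regressor, which we do not. In our setting the windows can be much smaller, and the noise need be neither mixing nor a martingale difference.

In $\mathbb R^d$, strong laws at almost every point under low moments are due to Kozek, Leslie and Schuster [7] for independent data, and to Walk [8] for pairwise independent and mixing data. Kulik and Lorek [9] study limit laws and mean square error for long memory noise independent of the design.

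Whether the window is eventually nonempty is the "eventually always hitting" problem of dynamics. Kelmer [10] derived the series of Corollary 1 with $q=2$ as a sufficient condition for it, from a mean square bound. Under independence or suitable rapid mixing, the hitting threshold is of order $\log\log n$; see [11]. Theorem 2(i) shows that a moment bound of order $q$ guarantees only the threshold in H 6.

Several tools are borrowed. The monotone bracketing follows Etemadi [12]. The approximation in cases (b) and (c) is the classical route to ergodic theorems along sequences of positive density [13, 14]. Proposition 1(ii) uses the largest-gap argument of Doukhan and Louhichi [15]. Lemma 1 is related to Bourgain's ergodic theorem along random sets [16]. There the exceptional set of the random selection is the same for all stationary processes, which we do not claim.

## 6. Conclusions

For nonincreasing kernels and independent stationary noise, we have found the exact bandwidth condition that a moment bound of order $q$ and a noise moment of order $p$ impose on strong consistency on $\Omega_x$. The answer is the same for i.i.d. noise and for a large class of dependent noises. Necessity refers to the whole class of models: a particular model may tolerate smaller windows. Convergence rates and uniformity in $x$ are not addressed.

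## A. Proofs of the consistency theorem and of its converse

We use two standard inequalities for independent centered variables $\zeta_i$ and $q\ge2$. Rosenthal's inequality [17] gives $E|\sum\zeta_i|^q\le C(v^{q/2}+v)$ when $|\zeta_i|\le1$ and $v=\sum E\zeta_i^2$. The Marcinkiewicz-Zygmund and Minkowski inequalities give

$$\Big\|\sum\zeta_i\Big\|_q\le C\Big(\sum\|\zeta_i\|_q^2\Big)^{1/2}.\tag{1}$$

We also use the identity, valid for $y_i\ge0$ and arbitrary $V_i$,

$$\sum_iy_iV_i=\int_0^\infty\sum_{i:\,y_i>u}V_i\,du.\tag{2}$$

By independence and Fubini's theorem, we may fix a realization of $Z$ for which H 3 and H 4 hold. The $w_{ni}$ are then numbers in $[0,\psi_n]$.

### A.1. Proof of lemma 1

By linearity we may assume $\eta_i\ge0$. For a nonempty cell $c=c(j,s)$, write $N=2^j$ and $\kappa=2^s$. Every $m\in c$ satisfies

$$N<2m,\qquad \kappa\le m\psi_m,\qquad N\psi_m<4\kappa.$$

Limits in $c$ are taken along an enumeration of the nonempty cells. Then $N\to\infty$, and $\kappa\to\infty$ by H 6. We discard the finitely many cells with $s<0$. For $m\in c$ and $0\le t\le N$, put

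$$R_c(m,t)=\frac1\kappa\sum_{i\le t}W_{mi}\eta_i,\qquad \bar R_c(m,t)=\frac1\kappa\sum_{i\le t}w_{mi}\eta_i .$$

Both are nondecreasing in $t$ and in the bandwidth $h_m$. It suffices to show that $\max_{n\in c}|R_c(n,n)-\bar R_c(n,n)|\to0$ almost surely.

**Step 1: reduction to boundedly many test pairs per cell.** Let $L$ be a power of two, and consider the cells with $N\ge L$. The quantity $\mu(m)=\kappa^{-1}\sum_{i\le N}w_{mi}$ lies in $[0,4)$. Divide $c$ into at most $4L$ classes according to the integer part of $L\mu(m)$. In each class choose $m_-$ and $m_+$ with the smallest and largest bandwidth. Let $T_c$ consist of the pairs $(m_\pm,t)$, where $t\in[0,N]$ is a multiple of $N/L$. This set is deterministic and has at most $8L(L+1)$ elements.

Given $n\in c$, take $m_\pm$ from its class, and consecutive multiples $t_-\le n\le t_+$ of $N/L$. The numbers

$$d_i=\frac N\kappa\big(w_{m_+i}1_{\{i\le t_+\}}-w_{m_-i}1_{\{i\le t_-\}}\big)$$

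lie in $[0,4]$ and satisfy

$$\frac1N\sum_{i\le N}d_i\le\mu(m_+)-\mu(m_-)+\frac{4(t_+-t_-)}N\le\frac5L .$$

Separating the terms with $\eta_i>\sqrt L$, we obtain

$$\bar R_c(m_+,t_+)-\bar R_c(m_-,t_-)=\frac1N\sum_{i\le N}d_i\eta_i\le\Delta_c^L(\eta):=\frac5{\sqrt L}+\frac4N\sum_{i\le N}\eta_i1_{\{\eta_i>\sqrt L\}}.\tag{3}$$

By Birkhoff's theorem, the last average converges to the conditional expectation of $\eta_11_{\{\eta_1>\sqrt L\}}$ given the invariant $\sigma$-field. Hence

$$\lim_{L\to\infty}\limsup_c\Delta_c^L(\eta)=0\quad\text{almost surely.}\tag{4}$$

Monotonicity and (3) give

$$\max_{n\in c}|R_c(n,n)-\bar R_c(n,n)|\le\max_{T_c}|R_c-\bar R_c|+\Delta_c^L(\eta).$$

It is therefore enough to prove that $R_c(m,t)-\bar R_c(m,t)\to0$ almost surely for any deterministic choice of one pair $(m,t)$ per cell. Fix such a choice.

**Step 2: removal of large values.** The probability that some $i\le N$ has both $W_{mi}\ne0$ and $\eta_i>\kappa$ is at most $4\kappa P(\eta_1>\kappa)$. By H 7, the sum of these bounds over the cells is

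$$4\sum_{s\ge0}\nu(s)2^sP(\eta_1>2^s)\le C\sum_{s\ge0}2^{ps}P(\eta_1>2^s)\le CE\eta_1^p<\infty.$$

So almost surely the values above $\kappa$ contribute to $R_c$ in only finitely many cells. Their contribution to $\bar R_c$ is at most $4N^{-1}\sum_{i\le N}\eta_i1_{\{\eta_i>\kappa\}}$, which tends to zero by (4), since $\kappa\to\infty$.

Put $\eta_i'=\eta_i1_{\{\eta_i\le\kappa\}}$, $V_i=W_{mi}-w_{mi}$ and $S_c=\sum_{i\le t}V_i\eta_i'$. It remains to show that $S_c/\kappa\to0$ almost surely.

**Step 3: the case $p<2$ or $q=2$.** By H 4, $\|\sum_{i\in B}V_i\|_2\le C\kappa^{1/2}$ for every $B\subset\{1,\dots,N\}$. Applying (2) to positive and negative parts gives

$$\Big\|\sum_{i\le t}y_iV_i\Big\|_2\le C\kappa^{1/2}\quad\text{whenever }|y_i|\le1.$$

The sequence $\eta'$ is stationary. By Herglotz's theorem, $E\eta_i'\eta_l'=\int\cos((i-l)\theta)\,d\sigma(\theta)$ for a positive measure $\sigma$ of mass $E\eta_1'^2$. Independence then yields

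$$ES_c^2=\int\Big[E\Big(\sum_{i\le t}V_i\cos i\theta\Big)^2+E\Big(\sum_{i\le t}V_i\sin i\theta\Big)^2\Big]d\sigma(\theta)\le C\kappa E\eta_1'^2 .$$

Consequently

$$\sum_cE(S_c/\kappa)^2\le C\sum_{s\ge0}\nu(s)2^{-s}E\big(\eta_1^21_{\{\eta_1\le2^s\}}\big).$$

If $p<2$, H 7 bounds this by $CE\big(\eta_1^2\sum_{s\ge0:\,2^s\ge\eta_1}2^{(p-2)s}\big)\le CE\eta_1^p$. If $p\ge2$ and $q=2$, it is finite by H 6. In either case $S_c/\kappa\to0$ almost surely.

**Step 4: the case $p\ge2$ and $q>2$.** Hypothesis H 6 implies H 7 with exponent $1+q/2$ in place of $p$. We may therefore assume $2\le p\le1+q/2<q$.

Let $G_N(u)=N^{-1}\#\{i\le N:\eta_i>u\}$. The set $B_u=\{i\le t:\eta_i'>u\}$ is empty for $u\ge\kappa$ and satisfies $|B_u|\psi_m\le4\kappa G_N(u)$. Condition on $\eta$, and apply (2), Minkowski's inequality and H 4. This gives

$$E\big(|S_c/\kappa|^q\mid\eta\big)^{1/q}\le C(U_{c,2}+U_{c,q}),\qquad U_{c,k}=\kappa^{1/k-1}\int_0^\kappa G_N(u)^{1/k}\,du.\tag{5}$$

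The variable $M=\sup_NN^{-1}\sum_{i\le N}\eta_i^p$ is almost surely finite by Birkhoff's theorem, and $G_N(u)\le\min(1,Mu^{-p})$. If $p>2$, then $U_{c,2}\le C(1+\sqrt M)\kappa^{-1/2}$, so $\sum_cU_{c,2}^q<\infty$ by H 6. If $p=2$, the bound has an extra factor $1+s$. The sum is still finite, because H 7 gives $\nu(s)\le C2^s$ and $q/2>1$.

For the other term, choose $r$ with $p<r<q$. Hölder's inequality gives

$$\Big(\int_0^\kappa G_N^{1/q}du\Big)^q\le\int_0^\kappa u^{r-1}G_N\,du\ \Big(\int_0^\kappa u^{-\frac{r-1}{q-1}}du\Big)^{q-1}=C\kappa^{q-r}\int_0^\kappa u^{r-1}G_N\,du .$$

Since $EG_N(u)=P(\eta_1>u)$, hypothesis H 7 yields

$$\sum_cEU_{c,q}^q\le C\int_0^\infty u^{r-1}P(\eta_1>u)\sum_{s\ge0:\,2^s\ge u}2^{(p-r)s}\,du\le C\int_0^\infty u^{p-1}P(\eta_1>u)\,du<\infty.$$

By (5), $\sum_cE(|S_c/\kappa|^q\mid\eta)<\infty$ almost surely. Hence $S_c/\kappa\to0$ almost surely. ∎

### A.2. Proof of theorem 1

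For a sequence $\eta$, write

$$g_n(\eta)=\frac1{n\psi_n}\sum_{i\le n}W_{ni}\eta_i,\qquad \bar g_n(\eta)=\frac1{n\psi_n}\sum_{i\le n}w_{ni}\eta_i.$$

*(i)* Lemma 1 gives $g_n(1)-\bar g_n(1)\to0$ and $g_n(\varepsilon)-\bar g_n(\varepsilon)\to0$ almost surely. Moreover, $|\bar g_n(\varepsilon)|\le n^{-1}\sum_{i\le n}|\varepsilon_i|$ is almost surely bounded. On $\Omega_x$, therefore, $g_n(1)$ is eventually bounded away from zero and $g_n(\varepsilon)/g_n(1)-\bar\varepsilon_n\to0$. Finally,

$$\Big|\widehat\Phi_n(x)-\Phi(x)-\frac{g_n(\varepsilon)}{g_n(1)}\Big|\le\sup_{\|u-x\|\le h_n}|\Phi(u)-\Phi(x)|\longrightarrow0 .$$

*(ii)* It suffices to prove that $\bar g_n(\varepsilon)\to0$ almost surely. In case (a), $w_{ni}$ depends on $i$ only through $Z_i$. Thus $|\bar g_n(\varepsilon)|\le\sum_z|n^{-1}\sum_{i\le n}1_{\{Z_i=z\}}\varepsilon_i|\to0$.

For the other cases, let $\eta$ be stationary and integrable, of arbitrary sign, and define $\bar R_c$ as before. We claim that $\bar g_n(\eta)\to0$ almost surely if, for some $k\ge1$,

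$$\sum_c\ \max_{m\in c,\ t\le N}E|\bar R_c(m,t)|^k<\infty.\tag{6}$$

Indeed, (6) gives $\max_{T_c}|\bar R_c|\to0$ almost surely for each $L$. As in (3), $|\bar R_c(n,n)-\bar R_c(m_-,t_-)|\le\Delta_c^L(|\eta|)$, and (4) proves the claim. Note that $\bar R_c(m,t)=N^{-1}\sum_{i\le N}y_i\eta_i$ with deterministic $y_i\in[0,4]$.

In case (d), split $\{1,\dots,N\}$ into two halves, each of length less than $m$. Stationarity and (2) give $\|\bar R_c(m,t)\|_q\le C\kappa^{-1/2}$ for $\eta=\varepsilon$. So (6) follows from H 6.

Next, if $\eta$ is centered with a bounded spectral density, then $E\bar R_c(m,t)^2\le C/N$. For each $j$ there are at most $j+1$ cells with $s\ge0$, since $\psi_n\le1$. Thus (6) holds. If such an $\eta$ is jointly stationary with $\varepsilon$, it follows that

$$E\limsup_n|\bar g_n(\varepsilon)|\le E\lim_n\frac1n\sum_{i\le n}|\varepsilon_i-\eta_i|=E|\varepsilon_1-\eta_1| .$$

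It remains to make the right side arbitrarily small. We work with the two-sided extension of $\varepsilon$.

In case (c), let $f$ be the spectral density. Obtain $\eta$ by applying to $\varepsilon$ the linear filter with transfer function $1_{\{f\le M\}}$. Then $\eta$ has a bounded spectral density, and $E(\varepsilon_1-\eta_1)^2=\int_{\{f>M\}}f\to0$ as $M\to\infty$.

In case (b), let $\mathcal F_i=\sigma(\varepsilon_l:l\le i)$. Let $b_i$ be a centered truncation of $\varepsilon_i$, close to it in $L^1$, and put $\eta_i=b_i-E(b_i\mid\mathcal F_{i-M})$. Its covariances vanish at lags at least $M$, so its spectral density is bounded. By reverse martingale convergence and triviality of the remote past, $E|E(b_1\mid\mathcal F_{1-M})|\to0$ as $M\to\infty$. ∎

### A.3. Proof of theorem 2

With uniform marginals, H 3 holds and $w_{ni}=h_n\int_0^1K$. So $\Omega_x$ is the whole space.

*(i)* We lower the density near zero on rare, long time intervals. These intervals will be rare enough to preserve H 4 and frequent enough to empty the window.

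**Step 1: choice of scales.** For each $l\ge0$, let $n(l)$ be the least $n$ with $2^{-l-1}<h_n\le2^{-l}$, when one exists. If such an $n$ lies in $c(j,s)$, then $2^j\ge n(l)$ and $j-l-2\le s\le j-l$. Summing geometric series in $j$ gives

$$\sum_s\nu(s)2^{-qs/2}\le C\sum_l\big(n(l)h_{n(l)}\big)^{-q/2}.$$

The right side therefore diverges, either over even $l$ or over odd $l$. Keep that parity and omit $l=0$. We obtain integers $n_a\to\infty$ and bandwidths $\lambda_a=h_{n_a}\le1/2$ such that

$$\lambda_{a+1}\le\lambda_a/2,\qquad \sum_a\pi_a=\infty,\quad\text{where }\pi_a=\tfrac18\min\big(1,(n_a\lambda_a)^{-q/2}\big).$$

Put $J_a=(1/n_a,\lambda_a]$, which may be empty. If $u\in J_a$, then $n_a\lambda_a>\lambda_a/u\ge1$, so $\pi_a\le u/(8\lambda_a)$. Hence

$$\sum_{a:\,u\in J_a}\pi_a\le\frac14\qquad\text{for every }u>0.\tag{7}$$

**Step 2: the process.** Independently for each $a$, mark each point of $\mathbb Z$ independently with probability $1/(2n_a)$. The marks cut $\mathbb Z$ into intervals, each starting at a mark. Give the intervals independent Bernoulli($\pi_a$) labels, and let $b_i^a$ be the label of the interval containing $i$. Each $b^a$ is a stationary, irreducible, aperiodic two-state Markov chain. Define

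$$\rho_i(u)=\prod_{a:\,u\in J_a}\frac{1-b_i^a}{1-\pi_a}\quad(0<u\le\tfrac12),\qquad \rho_i(u)=2\Big(1-\int_0^{1/2}\rho_i\Big)\quad(\tfrac12<u\le1).$$

By (7), $0\le\rho_i\le2$. Each $\rho_i$ is a probability density, and $E\rho_i(u)=1$.

Let $\xi_i$ be the quantile function of $\rho_i$ evaluated at $U_i$, where the $U_i$ are i.i.d. uniform and independent of the chains. Then $\xi_i$ is uniform. Given the chains, the $\xi_i$ are independent with densities $\rho_i$. The sequence $\xi$ is a factor of a countable product of mixing systems, so it is stationary and ergodic.

**Step 3: the moment bound.** Let $B$ be finite and $0<h\le1$. Write

$$\sum_{i\in B}(1_{\{\xi_i\le h\}}-h)=\sum_{i\in B}\Big(1_{\{\xi_i\le h\}}-\int_0^h\rho_i\Big)+D(h),\qquad D(h)=\int_0^h\sum_{i\in B}(\rho_i(u)-1)\,du .$$

Rosenthal's inequality, given the chains, bounds the $q$-th moment of the first term by $C((|B|h)^{q/2}+|B|h)$.

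For $u\le1/2$, telescoping the product gives

$$\rho_i(u)-1=\sum_{a:\,u\in J_a}\tau_i^a(u)\,\frac{\pi_a-b_i^a}{1-\pi_a}.$$

Here $\tau_i^a(u)\in[0,2]$ is the partial product over indices below $a$, and is independent of the marks and labels at level $a$.

Fix $a$, and condition on these partial products and on the marks at level $a$. Then $\sum_{i\in B}\tau_i^a(u)(\pi_a-b_i^a)$ is a sum of independent centered terms, one for each interval $I$. The term for $I$ has $L^q$ norm at most $C|B\cap I|\pi_a^{1/q}$.

Let $\ell_i$ be the length of the interval containing $i$. Then $\sum_I|B\cap I|^2\le\sum_{i\in B}\ell_i$, and $\|\ell_i\|_{q/2}\le Cn_a$ because the gaps between marks are geometric. Applying (1) and removing the conditioning,

$$\Big\|\sum_{i\in B}\tau_i^a(u)(\pi_a-b_i^a)\Big\|_q\le C\pi_a^{1/q}(|B|n_a)^{1/2}\le C(|B|/\lambda_a)^{1/2}.$$

The set $J_a\cap[0,h]$ has length at most $\min(h,\lambda_a)$. Since $\lambda_{a+1}\le\lambda_a/2$, we get for $h\le1/2$

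$$\|D(h)\|_q\le C|B|^{1/2}\sum_a\min(h,\lambda_a)\lambda_a^{-1/2}\le C(|B|h)^{1/2}.$$

For $h>1/2$ the same bound holds, because $D(h)=(2-2h)D(1/2)$.

This proves the bound of H 4 for the indicators of all intervals $[0,h]$. The level sets of $K$ are intervals contained in $[0,1]$ and starting at zero. Writing $K=\int_0^11_{\{K>v\}}dv$ and using Minkowski's inequality gives H 4.

**Step 4: empty windows.** The events $\{b_1^a=\dots=b_{n_a}^a=1\}$ are independent, and each has probability at least $\pi_a(1-1/(2n_a))^{n_a-1}\ge\pi_a/2$. Almost surely, infinitely many of them occur.

Condition on chains for which this happens. For each such $a$ and each $i\le n_a$, the density $\rho_i$ vanishes on $J_a$, so $\int_0^{\lambda_a}\rho_i\le2/n_a$. The event

$$E_a=\Big\{\min_{i\le n_a}\xi_i>\lambda_a\Big\}$$

thus has conditional probability at least $(1-2/n_a)^{n_a}\ge\exp(-3)$ for large such $a$. By Fatou's lemma, infinitely many $E_a$ occur with positive conditional probability. Since $\xi_i>0$ and $\lambda_a\to0$, this is a tail event of the conditionally independent $\xi_i$. Its probability is therefore one. On $E_a$, all the weights at time $n_a$ vanish.

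*(ii)* Hypothesis H 4 follows from Rosenthal's inequality. By H 6 every $\nu(s)$ is finite. Since H 7 fails, there are $0\le s_1<s_2<\cdots$ with $\nu(s_a)\ge2^aa^p2^{(p-1)s_a}$.

Put $v_a=a2^{s_a}$. Let $\varepsilon_1$ be symmetric, with $P(|\varepsilon_1|=v_a)=2^{-a}v_a^{-p}$ and the remaining mass at zero. Then $E|\varepsilon_1|^p=1$ and

$$\nu(s_a)2^{s_a}P(|\varepsilon_1|=v_a)\ge1\quad\text{for every }a.\tag{8}$$

Choose $u_0\in(0,1)$ with $K(u_0)>0$. For $j\ge2$ and $2^{j-2}<i\le2^{j-1}$, define

$$A_i=\bigcup_{a:\ c(j,s_a)\ne\emptyset}\{\xi_i\le u_02^{s_a-j},\ |\varepsilon_i|=v_a\}.$$

The union is disjoint, so (8) gives $\sum_iP(A_i)=\infty$. The $A_i$ are independent, and hence infinitely many occur almost surely. Each $a$ appears in only finitely many of them, so the corresponding values of $a$ tend to infinity.

If $A_i$ occurs through $a$ and $n\in c(j,s_a)$, then $i<n$ and $h_n\ge2^{s_a-j}$. Thus $W_{ni}|\varepsilon_i|\ge K(u_0)\,a\,nh_n/2$. It follows that

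$$\limsup_n\ \frac1{nh_n}\max_{i\le n}W_{ni}|\varepsilon_i|=\infty\quad\text{almost surely.}$$

Now condition on $\xi$ and on all the $|\varepsilon_i|$. By symmetry of the signs, $|\sum_{i\le n}W_{ni}\varepsilon_i|\ge\max_{i\le n}W_{ni}|\varepsilon_i|$ with conditional probability at least $1/2$. Fatou's lemma gives $\limsup_n|g_n(\varepsilon)|=\infty$ with conditional probability at least $1/2$. This is a tail event of the signs, because $nh_n\to\infty$, so it has probability one.

Finally, Lemma 1 with $\eta=1$ and exponent $1+q/2$ in place of $p$ gives $g_n(1)\to\int_0^1K$. Hence $\limsup_n|\widehat\Phi_n(0)|=\infty$ almost surely. ∎

### A.4. Proof of corollary 1

Put $k_j=2^j\psi_{2^j}$. For $2^{j-1}<n\le2^j$ we have $k_j/2\le n\psi_n\le k_j$. Each $j$ thus contributes one or two cells, with $k_j/4<2^s\le k_j$. So H 6 is equivalent to $\sum_jk_j^{-q/2}<\infty$, which is the condition in the last row.

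For $p>1$, H 7 is equivalent to $\#\{j:k_j\le t\}=O(t^{p-1})$. Since $k_j$ is nondecreasing, this means $j=O(k_j^{p-1})$, which is the second row. For $p=1$, H 7 says that $k_j$ doubles within a bounded number of steps, which is the first row.

If $p<1+q/2$, these lower bounds on $k_j$ imply H 6. If $p\ge1+q/2$, H 6 implies H 7. ∎

### A.5. Proof of proposition 1

Case (i) follows from Rosenthal's inequality or from additivity of variances.

For (ii), put $V_i=W_{ni}-w_{ni}$ and $\psi=\psi_n$. Then $|V_i|\le1$, $E|V_i|\le2\psi$, and $E|V_iV_l|\le C\psi^{1+\gamma}$ for $i\ne l$. For $k\le q$, let $A_k$ be the sum of $|EV_{i_1}\cdots V_{i_k}|$ over $i_1\le\dots\le i_k$ in $B$. Note that $A_1=0$.

Tuples with all indices equal contribute at most $2|B|\psi$. Cut any other tuple at its first largest gap, of length $r\ge1$. The covariance of the two resulting products is at most $C\psi^{1+\gamma}$ in absolute value. It is also at most $4\alpha(r)$, by the covariance inequality for variables bounded by one. At most $C|B|r^{k-2}$ tuples have largest gap $r$. Hence

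$$A_k\le2|B|\psi+C|B|\sum_{r\ge1}r^{q-2}\min(\psi^{1+\gamma},r^{-\beta})+\sum_{l=2}^{k-2}A_lA_{k-l}.$$

Splitting the series at $r=\psi^{-\gamma/(q-1)}$ shows that it is at most $C\psi$, by the assumption on $\beta$. Induction gives $A_k\le C\max(|B|\psi,(|B|\psi)^{k/2})$ for $2\le k\le q$. Since $q$ is even, $E|\sum_{i\in B}V_i|^q\le q!A_q$. ∎
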